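# A Short Proof that Bilinear Robust Sensor Placement Has an NP-Hard Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** Carr et al. studied sensor placement in water networks when attack weights and populations lie within a proportion ε of their estimates and have known totals. Their main theorem is that evaluating the worst case of a given placement, a bilinear program, is NP-hard. Their proof uses an induction with several cases and needs ε to approach 1. We give a short reduction from Max-Cut in which the optimal value is computed exactly. It proves NP-hardness for every fixed rational ε in (0, 1), on bipartite acyclic networks with 0-1 estimates, and so answers a question that they left open. We also give direct proofs of their two theorems as originally stated: the equivalence behind their clique reduction, and the permanence of optimal solutions for 0-1 programs with a linear objective.

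## 1 Introduction

Robust optimization evaluates a decision against the worst data in a prescribed uncertainty set. For a linear objective with interval data, this often costs little; see Bertsimas and Sim [2]. Products of uncertain coefficients are harder to handle. They arise in the sensor placement model of Carr et al. [5], where the damage from a contamination event is an attack weight times an exposed population.

Carr et al. prove that the resulting worst-case problem is NP-hard, by a reduction from the clique problem. They pass to extreme points, discard terms that are small when the radius is $\varepsilon=1-1/n^3$, and apply row and column exchanges to a minimal counterexample. They leave open whether the problem stays hard when $\varepsilon$ is bounded away from 1. We know of no other proof of their theorem, and of no earlier answer to this question.

Bilinear maximization over a box has been studied separately. Poljak and Rohn [9] proved it NP-hard. Alon and Naor [1], Hendrickx and Olshevsky [8], and Gillis and Vavasis [7] give Max-Cut reductions for related matrix norms. Those reductions use matrices with negative entries and have no constant-sum constraints, so they do not apply directly here. We take from them the idea of indexing rows by edges and columns by vertices. We also follow Alon and Naor in using equal line sums to remove linear terms.

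Our gadget is a 2-lift, analyzed by the usual separation into symmetric and antisymmetric parts; see Bilu and Linial [3]. It is related to the passage from Max-Cut to minimum bisection in Garey, Johnson and Stockmeyer [6], and to the hardness of bisecting regular graphs, due to Bui et al. [4]. The only result that we use without proof is the NP-completeness of Max-Cut.

We prove three statements:

- **permanence**: for a linear objective over 0-1 vectors, proportional constant-sum uncertainty of radius $\varepsilon<1$ does not change the optimal solutions (Theorem 1 of [5]);
- **NP-hardness**: the bilinear worst-case problem is NP-hard for every fixed rational $\varepsilon\in(0,1)$, under all the structural restrictions of [5]; and
- **the clique equivalence**: the instance built in [5], with $\varepsilon=1-1/n^3$, reaches its threshold exactly when the given graph has a clique on half its vertices (Theorem 2 of [5]).

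The three proofs are independent. Section 2 recalls the model and Section 3 treats permanence. Section 4.1 contains the whole NP-hardness proof, and Section 4.2 proves the clique equivalence. Section 5 discusses what remains.

## 2 The Robust Model

A water network is a directed acyclic graph (dag). Let $\mathcal R$ be the set of pairs $(i,j)$ with $j$ downstream of $i$. A sensor placement determines a 0-1 array $x$, in which $x_{ij}=1$ when contaminant can travel from $i$ to $j$ undetected. Node $i$ has an attack weight $\alpha_i$ and a population $\delta_i$.

For a central vector $\hat c\ge 0$ and a radius $\varepsilon\in[0,1)$, the uncertainty set is

$$\mathcal P(\hat c,\varepsilon)=\Big\{c:\ (1-\varepsilon)\hat c\le c\le(1+\varepsilon)\hat c,\ \ \sum_k c_k=\sum_k\hat c_k\Big\}.$$

The worst-case exposure of a fixed placement is

$$\max_{\substack{\alpha\in\mathcal P(\hat\alpha,\varepsilon)\\ \delta\in\mathcal P(\hat\delta,\varepsilon)}}\ \sum_{(i,j)\in\mathcal R}\alpha_i\delta_jx_{ij}.\tag{1}$$

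Carr et al. require both sets to have the same radius and $x$ to be transitively closed.

Call an instance of (1) *two-layer* if its nodes split into *attack nodes*, with $(\hat\alpha,\hat\delta)=(1,0)$, and *population nodes*, with $(\hat\alpha,\hat\delta)=(0,1)$, every arc runs from an attack node to a population node, and $x=1$ on every arc. Such a network has no directed path of length two, so it is acyclic and $x$ is transitively closed. Coordinates with central value zero are fixed at zero, and the objective is the sum of $\alpha_a\delta_p$ over the arcs $(a,p)$. The instances of [5] are two-layer, as are ours. Normalizing the attack weights to total 1 only divides the objective by the number of attack nodes.

## 3 Unweighted Uncertainty

For a nonempty set $X$ of 0-1 vectors and a central vector $\hat c\ge0$, let $Q(\varepsilon)$ be the problem $\min_{x\in X}\max_{c\in\mathcal P(\hat c,\varepsilon)}cx$. Carr et al. bound the inner maximum by duality in two cases. Their bounds can be combined into one formula with a direct proof.

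**Theorem 1** ([5, Theorem 1]) *For every $\varepsilon\in[0,1)$, the problems $Q(0)$ and $Q(\varepsilon)$ have the same optimal solutions.*

*Proof* Fix $x\in X$, and put $S=\sum_k\hat c_k$, $b=\hat cx$ and $\mu=\varepsilon\min\{b,S-b\}$. For a feasible $c$, the gain $(c-\hat c)x$ is at most $\varepsilon b$. It also equals $(\hat c-c)(\mathbf 1-x)$, so it is at most $\varepsilon(S-b)$. If $\mu>0$, we attain the gain $\mu$ by multiplying $\hat c_k$ by $1+\mu/b$ where $x_k=1$, and by $1-\mu/(S-b)$ elsewhere. If $\mu=0$, we take $c=\hat c$. Hence

$$\max_{c\in\mathcal P(\hat c,\varepsilon)}cx=b+\mu=\min\{(1+\varepsilon)b,\ \varepsilon S+(1-\varepsilon)b\},$$

which is a strictly increasing function of $b=\hat cx$. □

## 4 Bilinearly Weighted Uncertainty

### 4.1 Complexity

Let $\operatorname{mc}(G)$ be the largest number of edges in a cut of a simple graph $G$. Deciding whether $\operatorname{mc}(G)\ge k$, given $G$ and an integer $k$, is NP-complete [6].

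Given $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge2$, we build a two-layer instance as follows.

**Population nodes.** Each vertex $i$ gives two nodes, $i^+$ and $i^-$.

**Attack nodes.** Each pair $i<j$ gives four nodes, and each of these sends arcs to two population nodes. The four target pairs are

$$\begin{array}{lllll}
\{i^+,j^-\}, & \{i^-,j^+\}, & \{i^+,j^+\}, & \{i^-,j^-\} & \text{ if } ij\notin E,\\[2pt]
\{i^+,j^-\}, & \{i^-,j^+\}, & \{i^+,j^-\}, & \{i^-,j^+\} & \text{ if } ij\in E.
\end{array}$$

There are $m=2n(n-1)$ attack nodes. Each of $i^+,i^-,j^+,j^-$ occurs twice in either row, so every population node has in-degree $2(n-1)$. In sums over attack nodes $a$, we write $p$ and $q$ for the two targets of $a$.

**Lemma 1** *For every $\varepsilon\in(0,1)$, the optimal value of (1) on this instance is*

$$2m+\varepsilon^2\big(m-4|E|+8\operatorname{mc}(G)\big).$$

*Proof* Write $\alpha_a=1+\varepsilon u_a$ and $\delta_p=1+\varepsilon v_p$. Feasibility means that $u$ and $v$ have entries in $[-1,1]$ and each sums to zero. The degrees are constant in each layer, so the terms linear in $\varepsilon$ vanish:

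$$\sum_a\alpha_a(\delta_p+\delta_q)=2m+\varepsilon^2\sum_a u_a(v_p+v_q).\tag{2}$$

Since $(1+v_p)(1+v_q)\ge0$ and $(1-v_p)(1-v_q)\ge0$, we have

$$u_a(v_p+v_q)\le|v_p+v_q|\le1+v_pv_q.\tag{3}$$

Now write $v_{i^\pm}=s_i\pm t_i$, so that $\sum_is_i=0$ and $t\in[-1,1]^n$. The four products $v_pv_q$ belonging to a pair $i<j$ add up to $4s_is_j$ if $ij\notin E$, and to $4s_is_j-4t_it_j$ if $ij\in E$. As $2\sum_{i<j}s_is_j=-\sum_is_i^2$, this gives

$$\sum_av_pv_q=-2\sum_is_i^2-4\sum_{ij\in E}t_it_j\ \le\ 8\operatorname{mc}(G)-4|E|.\tag{4}$$

For the inequality, note that $-\sum_{ij\in E}t_it_j$ is affine in each $t_i$. It is therefore largest at some $t\in\{-1,1\}^n$, where it equals twice the size of the corresponding cut minus $|E|$. Together, (2)–(4) prove the upper bound.

To attain it, let $t\in\{-1,1\}^n$ describe a maximum cut, and put $v_{i^\pm}=\pm t_i$ and $u_a=(v_p+v_q)/2$. Then $\sum_pv_p=0$ and $\sum_au_a=(n-1)\sum_pv_p=0$, so this point is feasible. Equality holds in (3) because $v_p,v_q\in\{-1,1\}$, and in (4) because $s=0$. □

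**Theorem 2** *Fix any rational $\varepsilon\in(0,1)$. It is NP-hard to decide whether the value of (1) is at least a given rational number, even for two-layer instances in which every attack node has out-degree two.*

*Proof* The instance can be built in polynomial time. By Lemma 1, its value is at least $2m+\varepsilon^2(m-4|E|+8k)$ if, and only if, $\operatorname{mc}(G)\ge k$. □

In particular, (1) is NP-hard when $\varepsilon$ is part of the input, which is the main conclusion of [5]. Since Lemma 1 is an identity in $\varepsilon$, the same reduction also works for the varying radius $1-1/n^3$ used there.

### 4.2 The Clique Construction

Theorem 2 of [5] is stated for one particular instance. We do not need that instance for NP-hardness, but the statement about it also has a short proof.

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$, where $n=2h\ge2$. The instance of Carr et al. has attack nodes $a_{ij}$ and population nodes $p_{ij}$ for $1\le i,j\le n$. Its arcs are $(a_{ij},p_{ik})$ for all $i,j,k$, together with $(a_{ij},p_{ji})$ and $(a_{ji},p_{ij})$ for each edge $ij$. Viewing $\alpha$ and $\delta$ as $n\times n$ arrays, the objective is

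$$F(\alpha,\delta)=\sum_i\Big(\sum_j\alpha_{ij}\Big)\Big(\sum_k\delta_{ik}\Big)+\sum_{(i,j):\,ij\in E}\alpha_{ij}\delta_{ji},$$

where the last sum runs over ordered pairs. Put $\varepsilon=1-1/n^3$ and $K=n^3/2+h(h-1)$. For $H\subseteq V$, let $e(H)$ count the edges inside $H$.

The next lemma replaces the exchange argument of [5]. It applies to fractional arrays, so no passage to extreme points is needed.

**Lemma 2** *Let $y,z\in[0,1]^{n\times n}$ each have entry sum $n^2/2$. Then some set $H$ of $h$ vertices satisfies $F(y,z)\le n^3/2+2e(H)$.*

*Proof* Let $Y_i$ and $Z_i$ be the row sums of $y$ and $z$, and put $w_i=(Y_i+Z_i)/2\in[0,n]$. Let $H$ consist of $h$ indices with the largest $w_i$, and let $\theta=\min_{i\in H}w_i$. Since $\sum_iw_i=nh$, we may define

$$\tau=\sum_{i\notin H}w_i=\sum_{i\in H}(n-w_i).$$

We have $w_i\ge\theta$ on $H$, and $n-w_i\ge n-\theta$ off $H$. Thus the first sum in $F(y,z)$ satisfies

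$$\sum_iY_iZ_i\le\sum_iw_i^2=\frac{n^3}2-\sum_iw_i(n-w_i)\le\frac{n^3}2-\theta\tau-(n-\theta)\tau=\frac{n^3}2-n\tau.$$

In the second sum, bound $y_{ij}z_{ji}$ by $1$ if $i,j\in H$, by $y_{ij}$ if $i\notin H$, and by $z_{ji}$ otherwise. That sum is then at most

$$2e(H)+\sum_{i\notin H}(Y_i+Z_i)=2e(H)+2\tau.$$

Adding the two bounds proves the lemma, because $n\ge2$. □

**Theorem 3** ([5, Theorem 2]) *The value of (1) on this instance is at least $K(1+\varepsilon)^2$ if, and only if, $G$ has a clique of size $n/2$.*

*Proof* Suppose that $H$ is a clique of size $h$. As in [5], set $\alpha_{ij}=\delta_{ij}=1+\varepsilon$ for $i\in H$, and $\alpha_{ij}=\delta_{ij}=1-\varepsilon$ otherwise. This point is feasible. Exactly $hn^2+h(h-1)=K$ arcs contribute $(1+\varepsilon)^2$ each, and the other arcs contribute nonnegative amounts.

Now suppose that there is no such clique, and let $(\alpha,\delta)$ be feasible. With $\eta=1-\varepsilon=1/n^3$, write $\alpha_{ij}=\eta+2\varepsilon y_{ij}$ and $\delta_{ij}=\eta+2\varepsilon z_{ij}$. The arrays $y$ and $z$ satisfy the hypotheses of Lemma 2. Every $h$-set $H$ misses an edge, so $F(y,z)\le K-2$.

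For $\xi,\zeta\in[0,1]$ we have

$$(\eta+2\varepsilon\xi)(\eta+2\varepsilon\zeta)\le4\varepsilon^2\xi\zeta+\eta(\eta+4\varepsilon)\le(1+\varepsilon)^2\xi\zeta+4\eta.$$

Summing over the at most $n^3+n^2\le\frac32n^3$ arcs yields

$$F(\alpha,\delta)\le(K-2)(1+\varepsilon)^2+6<K(1+\varepsilon)^2,$$

where the last step uses $\varepsilon\ge7/8$. □

## 5 Discussion

In the clique construction, a radius close to 1 makes the low values of $\alpha$ and $\delta$ negligible. In the Max-Cut construction, nothing has to be neglected. Constant degrees cancel the first-order effect of the uncertainty, and the second-order effect encodes the maximum cut exactly. This is why the size of a positive radius plays no part in Theorem 2.

Our results concern exact optimization. The population nodes in our instances have in-degree growing with $n$, whereas real water networks are sparse and often nearly planar. We have not addressed such networks, nor the hardness of approximation. Theorem 2 is therefore consistent with the good performance of the alternating ascent heuristic reported by Carr et al.
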